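\documentclass[conference,a4paper]{IEEEtran}
    \newtheorem{theorem}{Theorem}
    \newtheorem{lemma}[theorem]{Lemma}
    \newtheorem{definition}[theorem]{Definition}

\usepackage[cmex10]{amsmath}
\usepackage{mathtools, amssymb}
    \allowdisplaybreaks
    \DeclareMathOperator\tr{tr}
    \DeclareMathOperator\dist{dist}
    \DeclareMathOperator\sech{sech}
    \DeclareMathOperator\Win{Win}
    \DeclareMathOperator\Mass{Mass}
    \DeclareMathOperator\re{Re}
    \def\Qss{Q_{\mathrm{ss}}}
    \def\ep{\varepsilon}

\usepackage[noadjust]{cite}
\usepackage{hyperref}

\begin{document}

\title{How Many Dimensions Does It Take \\
    To Bundle Classical--Quantum Channels?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    Binary memoryless symmetric channels can be sorted into finitely
    many bundles, each represented by a channel with few output symbols
    (Hassani and Urbanke; Wang and Guruswami).  The representatives are
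    obtained by degrading, which is known to fail when the outputs are
    quantum (Song and Zong).  This paper asks what can be done without
    degrading.  Call two channels $\ep$-close if, whatever quantum side
    information the receiver holds, they leave the same conditional
    entropy up to $\ep$.  We show that the channels with a binary input
    and a quantum output of any finite dimension fall into
    $\exp\exp O(\ep^{-2}\ln(1/\ep))$ bundles of $\ep$-close channels.
    Hence some finite dimension $d(\ep)$ suffices to represent all of
    them.  We then show, using $\mathrm{MIP}^*=\mathrm{RE}$, that
    $d(\ep)$ outgrows every computable function of $1/\ep$.  The same
    construction shows that the more-capable order with quantum side
    information is undecidable, and that the quantum capacity with
    symmetric side channels (Smith, Smolin, and Winter) is uncomputable,
    even for memoryless channels with a qubit input.
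\end{abstract}

\section{Introduction}

    The decoders of polar codes \cite{Ari09} and low-density
    parity-check codes \cite{RiU08} repeatedly merge the output of one
    channel with what they have learned from the others.  What matters
    about a channel is therefore how it performs in the company of side
    information.  Two channels that perform alike in every company can
    stand in for each other.

    For binary memoryless symmetric (BMS) channels, small stand-ins are
    easy to find.  Merging output symbols yields a degraded channel with
    few outputs and almost the same entropy, and this is how polar codes
    are constructed \cite{PHT11, TaV13}.  Hassani and Urbanke
    \cite{HaU14} showed that finitely many degraded channels serve all
    BMS channels.  Wang and Guruswami \cite{WaG24} covered the BMS
    channels by $\exp(O(1/\ep))$ explicit \emph{bundles} of diameter
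    $\ep$.  They used the bundles to bound the number of kernels that a
    polar code needs, and proposed to read the count as a statement
    about the geometry of the space of channels.

    Polar codes also work when the input is a bit and the output is a
    quantum state \cite{WiG13, HiR18}.  For these channels the geometry
    is different.  Quantum outputs cannot always be compressed
    \cite{WCD26}.  Song and Zong \cite{SoZ26} showed that, even with a
    binary input, no dimension that depends only on $\ep$ allows every
    channel to be degraded with a loss of at most $\ep$.  But a stand-in
    need not be a degraded version of the channel it replaces.  So two
    questions remain.  Are there finitely many bundles?  If so, how
    large are their representatives?  The second is a case of the
    problem of bounding the dimension of an auxiliary quantum system
    \cite{BeG14}.

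    We answer both.  In this paper a \emph{channel} $W$ has a binary
    input $X$ and a finite-dimensional quantum output $Y$, unless stated
    otherwise.  A \emph{context} $V$ is a joint state of the bit $X$,
    with any prior, and a finite-dimensional quantum system $R$.  Let
    $H(W;V)$ be the conditional entropy $H(X \mid YR)$ and let
    \[
        \dist(W,W') \coloneqq \sup_V\, \lvert H(W;V)-H(W';V) \rvert .
    \]
    A \emph{bundle} is a set of channels of diameter at most $\ep$.
    Over two channels in one bundle, every code of every length has the
    same equivocation per letter up to $\ep$.  Our main theorem says
    that the number of bundles has an elementary bound, while the
    dimension of their representatives has no computable one.

    \begin{theorem}[main]                               \label{thm:main}
        Let $0 < \ep \leq 1/2$.
        \begin{enumerate}
            \item[(a)] The channels of all finite dimensions can be
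                partitioned into
                \[ B = \exp\exp O(\ep^{-2}\ln(1/\ep)) \]
                bundles.  Hence there is a least integer $d(\ep)$ such
                that every channel is within distance $\ep$ of a channel
                of dimension at most $d(\ep)$.
            \item[(b)] For every computable $f\colon \mathbb N \to
                \mathbb N$, we have $d(1/k) > f(k)$ for all sufficiently
                large $k$.  This remains true if only symmetric channels
                have to be approximated.
        \end{enumerate}
    \end{theorem}

    The proof of (b) has consequences for two other problems.  The first
    is the comparison of channels.  Write $W_1 \succeq W_2$ if
    $H(W_1;V) \leq H(W_2;V)$ for every context $V$.  When everything is
    classical, this is the more-capable order \cite{KoM77}, a condition
    on one real parameter; see \cite{Wat12, HRS22} for quantum orders of
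    this kind.  The second is the quantum capacity with symmetric side
    channels, $\Qss$.  Smith, Smolin, and Winter \cite{SSW08} gave a
    single-letter formula for it, with an auxiliary system of unbounded
    dimension.

    \begin{theorem}                                     \label{thm:more}
        In (a) and (b), the input consists of two symmetric channels
        $W_1, W_2$ given by matrices with rational entries.
        \begin{enumerate}
            \item[(a)] Whether $W_1 \succeq W_2$ is undecidable.  More
                precisely, the problem is coRE-complete.
            \item[(b)] No algorithm, given also a rational $\ep > 0$,
                computes $\dist(W_1,W_2)$ to within $\ep$.
            \item[(c)] No algorithm, given a rational $\ep > 0$ and a
                quantum channel $\mathcal N$ with a qubit input and a
                finite-dimensional output, computes $\Qss(\mathcal N)$
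                to within $\ep$.  Here $\mathcal N$ is given by an
                isometry with algebraic entries.
        \end{enumerate}
    \end{theorem}

    Uncomputable capacities are known for channels with memory
    \cite{ElP18} and for one-shot zero-error communication assisted by
    maximal entanglement \cite{BMZ26}.  Part~(c) concerns memoryless
    channels and vanishing error.  It makes no claim about the
    unassisted quantum capacity.

    Our source of undecidability is the theorem
    $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright, and
    Yuen \cite{JNV20}.  The links among trace inequalities,
    finite-dimensional approximation, and computability are older
    \cite{KlS08, FNT14}.  Integrating over a spectral threshold to pass
    from states to traces is a device of Connes \cite{Con76}, used for
    games in \cite{Vid22}.  The pattern of Theorem~\ref{thm:main} has a
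    parallel in the local approximation of bounded-degree graphs
    \cite{Lov12, BCL24}.  Our contribution is a translation, in both
    directions and uniform in the dimension, between the entropies
    $H(W;V)$ and traces of noncommutative words.

    Here is the plan.
    Section~\ref{sec:old} reviews the classical bundles and compares
    them with ours.
    Section~\ref{sec:series} expands the conditional entropy into traces
    of words.
    Section~\ref{sec:bundle} counts the bundles.
    Section~\ref{sec:program} recovers the words from entropies.
    Section~\ref{sec:halt} encodes the halting problem.
    Section~\ref{sec:capacity} treats $\Qss$.

\section{How Classical Channels Were Bundled}            \label{sec:old}

    We first fix notation.  Logarithms are natural, and $S(\sigma)
    \coloneqq -\tr \sigma\ln\sigma$ for any positive semidefinite
    $\sigma$.  A channel is a pair $W = (\rho_0,\rho_1)$ of density
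    matrices of the same size, called its dimension.  It is
    \emph{symmetric} if conjugation by a unitary involution exchanges
    $\rho_0$ and $\rho_1$.  A context is a pair $V =
    (\sigma_0,\sigma_1)$ of positive semidefinite matrices of the same
    size with $\tr\sigma_0 + \tr\sigma_1 = 1$.  We have
    \begin{align*}
        H(V) &\coloneqq S(\sigma_0)+S(\sigma_1)-S(\sigma_0+\sigma_1)
            \in [0,\ln 2], \\
        H(W;V) &= H(W \otimes V), \\
        W \otimes V &\coloneqq
            (\rho_0\otimes\sigma_0,\; \rho_1\otimes\sigma_1).
    \end{align*}
    Let $\bar V \coloneqq (\sigma_1,\sigma_0)$.  A channel with a
    uniform input gives the context $W/2 \coloneqq (\rho_0/2,\rho_1/2)$,
    and we abbreviate $H(W/2)$ to $H(W)$.  Note the symmetry
    \begin{equation}
        H(W;W'/2) = H(W';W/2).                           \label{equ:swap}
    \end{equation}
    For symmetric channels, this is the entropy of the better channel
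    that Ar\i kan's kernel synthesizes from $W$ and $W'$.

    The formula for $H(V)$ is homogeneous of degree one and additive
    over direct sums.  So for any probability vector $(p_j)$,
    \begin{equation}
        H\Bigl(\bigoplus_j p_j W_j; V\Bigr) = \sum_j p_j H(W_j;V).
                                                          \label{equ:mix}
    \end{equation}

    A bundle in \cite{WaG24} consists of the BMS channels that are
    degraded from a BMS channel $U$ and upgraded from a BMS channel $D$.
    Here $H(D)-H(U) \leq \ep$, and both $U$ and $D$ are mixtures of
    $O(1/\ep)$ binary symmetric channels.  Such a set is a bundle in our
    sense, too.  Indeed, data processing places $H(W;V)$ between
    $H(U;V)$ and $H(D;V)$.  These two differ by
    \[ I(X;Y_U \mid Y_D R) \leq I(X;Y_U \mid Y_D), \]
    where the output $Y_D$ is generated from the output $Y_U$.  The
    right-hand side is concave and symmetric in the prior of $X$, so it
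    is at most $H(D)-H(U)$.

    A finite cover of this type for quantum outputs would degrade every
    channel to one of finitely many $D$'s with a small loss.  That is
    the kind of compression ruled out in \cite{SoZ26}.  We therefore
    work with $\dist$, which still controls what a kernel does.  For an
    invertible binary $\ell\times\ell$ matrix $G$, write $[U_1 \dotsm
    U_\ell] = [X_1 \dotsm X_\ell]\, G^{-1}$.  Let $W_G^{(i)}$ be the
    channel from $U_i$ to $(U_1^{i-1}, Y_1^\ell)$, the other $U_j$ being
    uniform.

    \begin{lemma}
        Let $\dist(W,W') \leq \ep$.  For any distribution of $X_1^\ell$
        and any side information $R$ about it, replacing $W$ by $W'$
        changes $H(X_1^\ell \mid Y_1^\ell R)$ by at most $\ell\ep$.  In
        particular, it changes $\sum_{i>k} H(W_G^{(i)})$ by at most
        $\ell\ep$, and it moves each $W_G^{(i)}$ by a distance of at
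        most $2\ell\ep$.
    \end{lemma}

    \begin{IEEEproof}
        Replace one coordinate at a time.  Let $R'$ consist of $R$ and
        the outputs other than $Y_j$.  Then
        \[
            H(X_1^\ell \mid Y_jR')
            = H(X_j \mid Y_jR') + H(X_1^\ell \mid X_jR').
        \]
        Replacing the $j$th channel changes the first term by at most
        $\ep$ and leaves the second alone.  For the sums, take $R =
        U_1^k$.  For the last claim, let $(U_i,R)$ follow the context
        $V$.  Then $H(W_G^{(i)};V)$ is $H(X_1^\ell \mid Y_1^\ell
        U_1^{i-1}R)$ minus $H(X_1^\ell \mid Y_1^\ell U_1^iR)$.
    \end{IEEEproof}

\section{Unfolding the Conditional Entropy}           \label{sec:series}

    The entropy of a BMS channel is a series in moments that multiply
    when channels are combined \cite{RiU08}.  This section gives a
    noncommutative series of the same kind.  Throughout the paper,
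    \[
        r(y) \coloneqq \frac y{1+y}, \qquad
        \xi \coloneqq \frac{\sigma_0}s, \qquad
        \zeta \coloneqq \frac{\sigma_1}s,
    \]
    where $s > 0$ is a variable of integration.  For $m \geq 1$, let
    \[
        h_m(V) \coloneqq \int_0^\infty
            \tr\bigl[(r(\xi)r(\zeta))^m\bigr] \,ds .
    \]

    \begin{lemma}                                     \label{lem:series}
        For every context $V$,
        \[
            H(V) = \sum_{m \geq 1} \frac{h_m(V)}m
            \quad\text{and}\quad
            0 \leq h_m(V) \leq \frac1{2(2m-1)} .
        \]
        In particular, $h_1(V) \leq H(V)$.
    \end{lemma}

    \begin{IEEEproof}
        Integrating one eigenvalue at a time gives, as $L \to \infty$,
        \[
            \int_0^L \ln\det\Bigl(1+\frac\sigma s\Bigr) ds
            = (1+\ln L)\tr\sigma + S(\sigma) + o(1).
        \]
        The terms with $\tr\sigma$ cancel in $H(V)$, so
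        \[
            H(V) = \int_0^\infty \ln
                \frac{\det(1+\xi)\det(1+\zeta)}{\det(1+\xi+\zeta)} \,ds.
        \]
        Since $1+\xi+\zeta = (1+\xi)(1-r(\xi)r(\zeta))(1+\zeta)$, the
        integrand is $-\ln\det(1-r(\xi)r(\zeta))$.  The eigenvalues of
        $r(\xi)r(\zeta)$ lie in $[0,1)$.  Expanding the logarithm gives
        a series of nonnegative terms, which we integrate termwise.

        By H\"older's inequality, $\tr[(r(\xi)r(\zeta))^m]$ is at most
        the average of $\tr r(\xi)^{2m}$ and $\tr r(\zeta)^{2m}$.  The
        upper bound then follows from $\int_0^\infty r(\lambda/s)^{2m}
        ds = \lambda/(2m-1)$.
    \end{IEEEproof}

    Next we separate the channel from the context.  For $t \in \mathbb
    R^{2m-1}$, put $t_{2m} \coloneqq -t_1-\dotsb-t_{2m-1}$ and $z_j
    \coloneqq 1/(2m)+it_j$.  Define the \emph{moments}
    \[
        F_m^W(t) \coloneqq \tr\bigl[
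            \rho_0^{z_1}\rho_1^{z_2} \dotsm
            \rho_0^{z_{2m-1}}\rho_1^{z_{2m}} \bigr],
    \]
    with $0^z \coloneqq 0$.  Define $F_m^V$ from $\sigma_0, \sigma_1$ in
    the same way.

    \begin{lemma}                                     \label{lem:moment}
        We have $\lvert F_m^W \rvert, \lvert F_m^V \rvert \leq 1$ and
        $\lvert \partial F_m^W / \partial t_j \rvert \leq 2m$.
        Moreover,
        \[
            h_m(W \otimes V) = \int_{\mathbb R^{2m-1}}
                \kappa_m(t) F_m^W(t) F_m^V(t) \,dt,
        \]
        where $\kappa_m$ depends only on $m$ and satisfies
        \[
            \lvert \kappa_m(t) \rvert
            \leq 2m^{2m} \prod_{j<2m} \sech(\pi t_j).
        \]
    \end{lemma}

    \begin{IEEEproof}
        The trace that defines $F_m^W$ is analytic on the set where
        $\sum_j z_j = 1$ and all $\re z_j > 0$.  H\"older's inequality
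        with exponents $1/\re z_j$ bounds it by $1$ there, and likewise
        for $V$.  Cauchy's estimate on discs of radius tending to
        $1/(2m)$ bounds the derivative.

        Mellin inversion gives, for $y > 0$ and $z = 1/(2m)+it$,
        \[
            e^{u/(2m)}\, r(ye^{-u})
            = \int_{\mathbb R} \frac{y^z e^{-iut}}{2\sin\pi z} \,dt.
        \]
        The left-hand side is a Schwartz function of $u$.  Multiply $2m$
        such identities, integrate over $u$, and put $s = e^u$.  The
        convolution theorem yields
        \[
            \int_0^\infty \prod_{j=1}^{2m} r(y_j/s) \,ds
            = \int_{\mathbb R^{2m-1}}
                \kappa_m(t) \prod_{j=1}^{2m} y_j^{z_j} \,dt,
        \]
        where $\kappa_m \coloneqq 2\pi \prod_{j=1}^{2m} (2\sin\pi
        z_j)^{-1}$.  Both sides vanish if some $y_j$ is zero.  Apply
        this identity to the spectral decompositions of $\rho_0 \otimes
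        \sigma_0$ and $\rho_1 \otimes \sigma_1$, and use $(\rho \otimes
        \sigma)^z = \rho^z \otimes \sigma^z$.  This gives the formula
        for $h_m$.  Finally,
        \[
            \lvert \sin\pi z_j \rvert
            \geq \sin\Bigl(\frac\pi{2m}\Bigr) \cosh(\pi t_j)
            \geq \frac{\cosh(\pi t_j)}m,
        \]
        and $2\pi(m/2)^{2m} \leq 2m^{2m}$.
    \end{IEEEproof}

\section{Bundling Quantum Channels}                   \label{sec:bundle}

    None of the bounds above involves the dimension.  So we can sort
    channels by finitely many digits of finitely many moments.  Let
    \[
        M \coloneqq \lceil 1/\ep \rceil, \qquad
        \delta \coloneqq \frac\ep{32M^{2M}}, \qquad
        L \coloneqq \ln\frac{2M}\delta .
    \]

    \begin{definition}[fingerprint]
        For each $m \leq M$, take the points of the box $[-L,L]^{2m-1}$
        whose coordinates are multiples of $\delta/(4M^2)$.  At each of
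        them, round the real and imaginary parts of $F_m^W$ down to
        multiples of $\delta$.  The resulting list is the
        \emph{fingerprint} of $W$.
    \end{definition}

    \begin{lemma}
        If $W$ and $W'$ have the same fingerprint, then $\dist(W,W')
        \leq \ep$.
    \end{lemma}

    \begin{IEEEproof}
        Fix $V$ and expand both entropies by Lemma~\ref{lem:series}.
        For either channel, the terms with $m > M$ sum to a number
        between $0$ and
        \[
            \sum_{m>M} \frac1{2m(2m-1)} \leq \frac1{4M} \leq \frac\ep4.
        \]

        Now let $m \leq M$.  The functions $F_m^W$ and $F_m^{W'}$ differ
        by at most $2\delta$ at the grid points.  By the derivative
        bound, they differ by at most $4\delta$ on the box.  Outside the
        box they differ by at most $2$.  The function $\prod_{j<2m}
        \sech(\pi t_j)$ is a probability density, and its mass outside
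        the box is at most $2Me^{-L} = \delta$.  So
        Lemma~\ref{lem:moment} gives
        \[
            \lvert h_m(W \otimes V)-h_m(W' \otimes V) \rvert
            \leq 12\,\delta\, m^{2m}.
        \]
        Dividing by $m$ and summing over $m \leq M$ gives at most
        $12\,\delta M^{2M} < \ep/2$.
    \end{IEEEproof}

    Since $\ln(1/\delta) = O(M\ln M)$, the grids have $\exp(O(M^2\ln
    M))$ points in total.  Each point contributes one of
    $O(\delta^{-2})$ values to the fingerprint.  We conclude the
    following.

    \begin{theorem}
        The channels of all finite dimensions can be partitioned into
        $\exp\exp O(\ep^{-2}\ln(1/\ep))$ bundles.
    \end{theorem}

    Choose one channel from each nonempty bundle.  The largest of their
    dimensions bounds $d(\ep)$, which proves
    Theorem~\ref{thm:main}(a).  This argument does not say which
    fingerprints occur, nor in which dimension they first occur.

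\section{Programming a Pair of Channels}             \label{sec:program}

    We now go in the opposite direction, from entropies to words.  The
    goal is to design $W_1$ and $W_2$ so that $H(W_2;V)-H(W_1;V)$
    approximates a prescribed function of $V$.

    \begin{definition}[word]
        A \emph{filter} is a continuous function $f\colon [0,\infty) \to
        \mathbb R$ with $\|f\| \coloneqq \sup_{y>0} \lvert f(y) \rvert /
        r(y) < \infty$.  For $m \geq 2$ and filters $f_j, g_j$, the
        \emph{word} $[f_1,g_1,\dotsc,f_m,g_m]$ is the function
        \[
            V \longmapsto \re \int_0^\infty \tr\bigl[
                f_1(\xi)g_1(\zeta) \dotsm f_m(\xi)g_m(\zeta)
            \bigr] \,ds.
        \]
    \end{definition}

    Like $H$, words are homogeneous of degree one in $V$ and additive
    over direct sums.  They are also multilinear in the filters.

    \begin{lemma}                                       \label{lem:word}
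        For every context $V$,
        \[
            \lvert [f_1,g_1,\dotsc,f_m,g_m](V) \rvert
            \leq H(V) \prod_{j=1}^m \|f_j\|\,\|g_j\|.
        \]
    \end{lemma}

    \begin{IEEEproof}
        Write each filter as $r^{1/2} \cdot (f/r) \cdot r^{1/2}$ and let
        $Z \coloneqq r(\xi)^{1/2} r(\zeta)^{1/2}$.  Under the trace, the
        factors $(f_j/r)(\xi)$ and $(g_j/r)(\zeta)$ then alternate with
        $Z$ and $Z^\dagger$.  Bound one $Z$ and one $Z^\dagger$ in
        Hilbert--Schmidt norm and all other factors in operator norm.
        Since $Z$ is a contraction, the trace has modulus at most
        $\tr[r(\xi)r(\zeta)] \prod_j \|f_j\|\,\|g_j\|$.  Integrate and
        use $h_1 \leq H$.
    \end{IEEEproof}

    Let $r_\alpha(y) \coloneqq r(\alpha y)$.  The next lemma measures a
    word in these filters.  We arrange the eigenvectors of a probe
    channel along a cycle and flip the sign of one edge.  Only the walks
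    that go around the cycle notice the flip.

    \begin{lemma}[probe]                               \label{lem:probe}
        Let $m \geq 2$.  Let $\alpha_1,\dotsc,\alpha_m$ and
        $\beta_1,\dotsc,\beta_m$ be positive rationals with $\sum_j
        \alpha_j \leq 1$ and $\sum_j \beta_j \leq 1$.  Let $\theta =
        k/(k^2+1)$ for an integer $k \geq 4$.  One can construct
        channels $P^+, P^-$ with rational entries such that, for every
        $V$, the quotient
        \[ \frac{H(P^+;V)-H(P^-;V)}{4\theta^{2m}} \]
        is within $4^m\theta^2 H(V)$ of $[r_{\alpha_1}, r_{\beta_1},
        \dotsc, r_{\alpha_m}, r_{\beta_m}](V)$.
    \end{lemma}

    \begin{IEEEproof}
        Name the standard basis vectors of $\mathbb R^{3m+2}$ as $e_0$,
        $v_0$, and $e_j, e_j', e_j''$ for $j \in [m]$.  Set $e_{m+1}
        \coloneqq \pm e_1$ and $e_{m+1}' \coloneqq \pm e_1'$, with the
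        same sign.  For $j \in [m]$, let
        \[
            v_j \coloneqq \theta(e_j+e_j') + \theta(e_{j+1}-e_{j+1}')
                + \sqrt{1-4\theta^2}\, e_j''.
        \]
        These vectors are orthonormal.  They are rational because the
        square root is $(k^2-1)/(k^2+1)$.  Choose $\alpha_0, \beta_0
        \geq 0$ so that both lists of weights sum to $1$, and let
        \[
            P^\pm \coloneqq \Bigl(
                \sum_{j=0}^m \alpha_j e_je_j^\dagger,\;
                \sum_{j=0}^m \beta_j v_jv_j^\dagger \Bigr).
        \]
        Then $h_n(P^\pm \otimes V) = \int_0^\infty
        \tr[(\Lambda_0\Lambda_1)^n] \,ds$, where
        \begin{align*}
            \Lambda_0 &= \sum_{j=0}^m
                e_je_j^\dagger \otimes r_{\alpha_j}(\xi), \\
            \Lambda_1 &= \sum_{j=0}^m
                v_jv_j^\dagger \otimes r_{\beta_j}(\zeta).
        \end{align*}

        The nonzero overlaps $e_i^\dagger v_j$, for $0 \leq i,j \leq m$,
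        are the edges of the cycle $e_1,v_1,e_2,v_2,\dotsc,e_m,v_m$.
        All equal $\theta$, except that $e_1^\dagger v_m = \pm\theta$.
        So $\tr[(\Lambda_0\Lambda_1)^n]$ is a sum over the closed walks
        of length $2n$ that start at some $e_j$.  A walk depends on the
        sign only if its winding number is odd.

        For $n < m$ there is no such walk.  For $n = m$ there are $m$ in
        each direction, and the two directions give conjugate traces.
        Hence the terms $n \leq m$ of Lemma~\ref{lem:series} contribute
        to $H(P^+;V)-H(P^-;V)$ exactly $\frac1m \cdot 2\theta^{2m} \cdot
        2m = 4\theta^{2m}$ times the word.

        It remains to bound the terms $n > m$.  The matrix of overlaps
        has operator norm at most $2\theta$, hence so does
        $\Lambda_0^{1/2} \Lambda_1^{1/2}$.  Thus the eigenvalues of
        $\Lambda_0\Lambda_1$ lie in $[0,4\theta^2]$.  Also $r_\alpha
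        \leq r$ for $\alpha \leq 1$, so $\tr[\Lambda_0\Lambda_1] \leq
        2m\theta^2 \tr[r(\xi)r(\zeta)]$.  For either sign, the terms $n
        > m$ therefore sum to a number between $0$ and
        \[
            \sum_{n>m} \frac{2m\theta^2(4\theta^2)^{n-1}}n H(V)
            \leq 4\theta^2(4\theta^2)^m H(V),
        \]
        where we used $\theta \leq 1/4$.  Divide by $4\theta^{2m}$.
    \end{IEEEproof}

    A \emph{window} is a continuous, piecewise polynomial function with
    compact support in $(0,\infty)$, rational breakpoints, and
    computable coefficients.  Windows are filters, and so are their sums
    and products.

    \begin{lemma}                                     \label{lem:window}
        Given a window $f$ and a rational $\eta > 0$, one can compute a
        rational linear combination $\tilde f$ of filters $r_\alpha$,
        with rational $\alpha > 0$, such that $\|f-\tilde f\| < \eta$.
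    \end{lemma}

    \begin{IEEEproof}
        In the variable $u = r(y)$, the function $f/r$ is continuous on
        $[0,1]$, and $r_\alpha/r = \alpha/(1+(\alpha-1)u)$.  The closed
        span of the latter functions in $C[0,1]$ contains all
        $\alpha$-derivatives of $1/(1+(\alpha-1)u)$ at $\alpha = 1$.
        These are nonzero multiples of the monomials $u^k$.  So a
        suitable $\tilde f$ exists by the Weierstrass theorem.  The norm
        $\|f-\tilde f\|$ can be computed to any precision, so an
        exhaustive search finds one.
    \end{IEEEproof}

    We combine the three lemmas.  Let $\Phi$ be a rational linear
    combination of words in windows.  By Lemmas \ref{lem:word} and
    \ref{lem:window} and multilinearity, we can approximate $\Phi$ by a
    rational combination of words in the $r_\alpha$.  The error is at
    most any prescribed positive multiple of $H(V)$.  Scaling all
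    parameters $\alpha_j, \beta_j$ of such a word by a common factor
    scales the word by that factor.  So Lemma~\ref{lem:probe} applies to
    each word, with $\theta$ as small as we need.  We thus compute
    rationals $c_j$ and channels $P_j$ such that, for all $V$,
    \begin{equation}
        \Bigl\lvert \Phi(V) - \sum_j c_j H(P_j;V) \Bigr\rvert
        \leq \frac\eta2 H(V).                           \label{ine:combo}
    \end{equation}

    For $P = (\rho_0,\rho_1)$, the channel $P^{\mathrm s} \coloneqq
    (\frac12(\rho_0 \oplus \rho_1), \frac12(\rho_1 \oplus \rho_0))$ is
    symmetric, and $2H(P^{\mathrm s};V) = H(P;V)+H(P;\bar V)$.  Adding
    \eqref{ine:combo} at $V$ and at $\bar V$ shows that $\sum_j 2c_j
    H(P_j^{\mathrm s};V)$ is within $\eta H(V)$ of $\Phi(V)+\Phi(\bar
    V)$.  We may append a term $\tau H(V)$ to this sum, because the
    one-dimensional channel has entropy $H(V)$ in context $V$.

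    Now multiply all coefficients by a small rational $c > 0$.  Using
    \eqref{equ:mix}, collect the channels with positive coefficients
    into $W_2$ and those with negative coefficients into $W_1$.  Give
    the leftover probability in each to the noiseless channel, whose
    entropy is zero in every context.  This proves the following.

    \begin{theorem}[programming]                     \label{thm:program}
        Let $\Phi$ be a rational linear combination of words in windows,
        and let $\tau$ and $\eta > 0$ be rational.  One can compute
        symmetric channels $W_1, W_2$ with rational entries and a
        rational $c > 0$ such that
        \[ \Psi(V) \coloneqq H(W_2;V)-H(W_1;V) \]
        satisfies, for every context $V$ of every dimension,
        \[
            \bigl\lvert
                \Psi(V)/c - \Phi(V) - \Phi(\bar V) - \tau H(V)
            \bigr\rvert \leq \eta H(V).
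        \]
    \end{theorem}

\section{Halting Problem}                               \label{sec:halt}

    We choose $\Phi$ so that a context plays a nonlocal game.  A game
    has a finite set of questions $u$, which we take to be the disjoint
    union of the question sets of the two players, and a finite set of
    answers $a$.  Let $q$ be the number of questions.  Let $p(u,v,a,b)$
    be the probability that the referee asks $(u,v)$ if the answers
    $(a,b)$ are then accepted, and zero otherwise.  The \emph{value}
    $\omega$ is the supremum of the winning probability over all
    finite-dimensional entangled strategies.

    \begin{theorem}[$\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNV20}]
        There is an algorithm that maps each Turing machine $T$ to a
        game with rational $p$ and the following properties.  If $T$
        does not halt on the empty input, then $\omega \leq 1/2$.  If it
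        does, there are projective measurements $(A^u_a)_a$ on some
        $\mathbb C^N$ such that
        \begin{equation}
            \sum_{u,v,a,b} p(u,v,a,b) \tr[A^u_aA^v_b] = N.
                                                      \label{equ:perfect}
        \end{equation}
    \end{theorem}

    The perfect strategy of \cite{JNV20} is projective and consistent:
    each measurement acts on the shared state in the same way whichever
    player applies it.  Such measurements commute with the reduced
    state.  Restricting them to an eigenspace with a nonzero eigenvalue
    gives the form \eqref{equ:perfect}.

    We read a strategy off a context by assigning to each pair $(u,a)$
    its own range of eigenvalues.  Let $\chi$ be the trapezoid that is
    $1$ on $[2,3]$ and $0$ outside $(1,4)$.  Let $\phi \geq 0$ be the
    symmetric tent supported on $[2,3]$, scaled so that $\int \phi(y)^4
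    y^{-2} dy = 1$.  Number the pairs $(u,a)$ by $j = 1,2,\dotsc$, and
    let
    \[
        \gamma_{u,a} \coloneqq 4^{-j-3}, \qquad
        \psi_{u,a}(y) \coloneqq \chi(y/\gamma_{u,a}).
    \]
    The supports of the $\psi_{u,a}$ meet only at endpoints, so $\psi
    \coloneqq \sum_{u,a} \psi_{u,a} \leq 1$.  For a context $V$ and $s >
    0$, define the positive semidefinite matrices
    \begin{align*}
        w &\coloneqq \phi(\xi)\, \psi(\zeta)\, \phi(\xi), \\
        E^u_a &\coloneqq q\, \chi(\xi)\, \psi_{u,a}(\zeta)\, \chi(\xi),\\
        M^u_a &\coloneqq \nu(E^u)\, E^u_a\, \nu(E^u).
    \end{align*}
    Here $E^u \coloneqq \sum_a E^u_a$, and $\nu$ is the polynomial
    \[ \nu(t) \coloneqq \Bigl(\frac{2q+1-t}{2q}\Bigr)^q. \]
    The matrix $w$ will be the shared state and the $M^u_a$ will be the
    measurements.  Let
    \begin{align*}
        \Mass(V) &\coloneqq \int_0^\infty \tr w^2 \,ds, \\
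        \Win(V) &\coloneqq \int_0^\infty \sum_{u,v,a,b} p(u,v,a,b)
            \tr[wM^u_awM^v_b] \,ds.
    \end{align*}
    Both are real.  Expand $\nu$ and merge cyclically adjacent functions
    of $\xi$.  Each resulting term has at least two functions of
    $\zeta$.  So $\Mass$ and $\Win$ are rational linear combinations of
    words in windows, computable from the game.

    \begin{lemma}[soundness]                           \label{lem:sound}
        For every context $V$,
        \begin{gather*}
            0 \leq \Win(V) \leq \omega \Mass(V), \\
            \Mass(V)+\Mass(\bar V) \leq 1.
        \end{gather*}
    \end{lemma}

    \begin{IEEEproof}
        The eigenvalues of $E^u$ lie in $[0,q]$.  On this interval
        $t\nu(t)^2 \leq 1$, by the AM--GM inequality applied to $t$ and
        $2q$ copies of $(2q+1-t)/(2q)$.  Hence $\sum_a M^u_a \leq 1$.

        Fix an $s$ with $w \neq 0$.  Let the players share the state
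        proportional to $\sum_{i,j} w_{ij} |i\rangle|j\rangle$.  The
        first player uses the $M^u_a$ and the second uses the transposes
        of the $M^v_b$.  Each completes these operators to a measurement
        by adding the missing part to one answer.  On questions $(u,v)$,
        they answer $(a,b)$ with probability at least
        $\tr[wM^u_awM^v_b] / \tr w^2 \geq 0$.  So the integrand of
        $\Win$ lies between $0$ and $\omega \tr w^2$.

        Next, $0 \leq w \leq \phi(\xi)^2$ gives $\tr w^2 \leq \tr
        \phi(\xi)^4$.  Since $\int_0^\infty \phi(\lambda/s)^4 ds =
        \lambda$, we get $\Mass(V) \leq \tr\sigma_0$.  Likewise,
        $\Mass(\bar V) \leq \tr\sigma_1$.
    \end{IEEEproof}

    \begin{lemma}[completeness]                     \label{lem:complete}
        Suppose \eqref{equ:perfect} holds.  Then there is a symmetric
        channel $W^*$ such that, at $V = W^*/2$,
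        \[
            \Win(V)+\Win(\bar V) = \Mass(V)+\Mass(\bar V) > 0.99.
        \]
    \end{lemma}

    \begin{IEEEproof}
        Let $J\colon \mathbb C^N \to \bigoplus_{u,a} \mathbb C^N$ be the
        isometry with blocks $A^u_a/\sqrt q$.  Let $\Pi_{u,a}$ be the
        projection onto block $(u,a)$, so that $J^\dagger \Pi_{u,a} J =
        A^u_a/q$.  Define a context $V^*$ by
        \[
            \sigma_0 \coloneqq \frac\lambda N JJ^\dagger, \qquad
            \sigma_1 \coloneqq \frac\lambda N
                \sum_{u,a} \gamma_{u,a} \Pi_{u,a},
        \]
        where $\lambda \coloneqq (1+\sum_{u,a}\gamma_{u,a})^{-1} \geq
        192/193$.

        Put $y \coloneqq \lambda/(Ns)$.  If $y \notin [2,3]$, then $w =
        0$.  If $y \in [2,3]$, then $\chi(\xi) = JJ^\dagger$ and
        $\psi_{u,a}(\zeta) = \Pi_{u,a}$.  In that case $E^u_a =
        JA^u_aJ^\dagger$ and $E^u = JJ^\dagger$.  Since $\nu(1) = 1$, we
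        obtain
        \[
            M^u_a = JA^u_aJ^\dagger, \qquad w = \phi(y)^2 JJ^\dagger.
        \]
        By \eqref{equ:perfect}, the integrands of $\Win$ and $\Mass$
        both equal $N\phi(y)^4$.  Hence $\Win(V^*) = \Mass(V^*) =
        \lambda$.

        For $\bar V^*$, the matrix $w$ is always zero.  Indeed,
        $\phi(\sigma_1/s) \neq 0$ forces $y > 1$, and then
        $\psi(\sigma_0/s) = 0$.  Now let $W^* \coloneqq (\sigma_0 \oplus
        \sigma_1, \sigma_1 \oplus \sigma_0)$.  Then $W^*/2 = \frac12 V^*
        \oplus \frac12 \bar V^*$.  By homogeneity and additivity, both
        sums in the statement equal $\lambda$.
    \end{IEEEproof}

    We apply Theorem~\ref{thm:program} twice.  First take $\Phi =
    \frac12\Mass-\Win$ and $\tau = \eta = 0.01$.  If $T$ does not halt,
    then $\Phi \geq 0$ by Lemma~\ref{lem:sound}.  So $\Psi \geq 0$,
    which says that $W_1 \succeq W_2$.  If $T$ halts, then
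    Lemma~\ref{lem:complete} gives $\Psi(W^*/2)/c \leq -0.495+0.02 < 0$,
    and the relation fails.  So the problem is coRE-hard.  It is also in
    coRE: by continuity, a failure is witnessed by a context with
    entries in $\mathbb Q[i]$, and a strict inequality between entropies
    can be verified numerically.  This proves
    Theorem~\ref{thm:more}(a).

    Next take $\Phi = \Win$, $\tau = 0$, and $\eta = 0.01$.  The same
    two lemmas give a gap.

    \begin{theorem}                                      \label{thm:gap}
        From a Turing machine $T$ one can compute symmetric channels
        $W_1, W_2$ with rational entries and a rational $c > 0$ with the
        following properties.
        \begin{itemize}
            \item If $T$ does not halt, then $-0.01c \leq \Psi(V) \leq
                0.51c$ for every context $V$.
            \item If $T$ halts, then $\Psi(W^*/2) \geq 0.98c$ for some
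                symmetric channel $W^*$.
        \end{itemize}
    \end{theorem}

    Since $\dist(W_1,W_2) = \sup_V \lvert \Psi(V) \rvert$, computing it
    to within $c/10$ would decide whether $T$ halts.  This proves
    Theorem~\ref{thm:more}(b).

    We turn to $d(\ep)$.  Here the channel and the context trade places.
    Suppose that $T$ halts and that $\dist(W,W^*) \leq c/20$.  Use the
    contexts $W_1/2$ and $W_2/2$ in the definition of $\dist$.  By
    \eqref{equ:swap},
    \begin{equation}
        \Psi(W/2) \geq \Psi(W^*/2) - c/10 \geq 0.88c.    \label{ine:near}
    \end{equation}

    Let $f$ be computable.  We may assume it is positive and
    nondecreasing.  Kleene's recursion theorem provides a computable
    sequence of machines $T_1,T_2,\dotsc$, each of which can compute the
    descriptions of all of them, that behave as follows.  Let $c_j$ and
    $\Psi_j$ come from applying Theorem~\ref{thm:gap} to $T_j$, and let
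    \[ k_n \coloneqq n + \max_{j \leq n} \lceil 20/c_j \rceil. \]
    Machine $T_n$ estimates, to within $0.05c_n$, the maximum of
    $\Psi_n(W/2)$ over channels $W$ of dimension at most $f(k_{n+1})$.
    This is a finite computation, because entropy has a computable
    modulus of continuity in each fixed dimension.  The machine halts if
    its estimate is below $0.7c_n$.  Otherwise it loops forever.

    If $T_n$ did not halt, the maximum would be at most $0.51c_n$, and
    then $T_n$ would halt.  So every $T_n$ halts, and the maximum is
    below $0.75c_n$.  By \eqref{ine:near}, no channel of dimension at
    most $f(k_{n+1})$ is within $c_n/20$ of the symmetric channel $W^*$
    that belongs to $T_n$.  Every $k \geq k_1$ lies in some interval
    $[k_n,k_{n+1}]$.  For such a $k$ we have $1/k \leq c_n/20$, and so
    $d(1/k) > f(k_{n+1}) \geq f(k)$.  This completes the proof of
    Theorem~\ref{thm:main}.

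    \begin{theorem}[main, part (b)]
        For every computable $f$ and all sufficiently large $k$, some
        symmetric channel is at distance more than $1/k$ from all
        channels of dimension at most $f(k)$.
    \end{theorem}

\section{Discussion: An Uncomputable Capacity}      \label{sec:capacity}

    A supremum over contexts also has an operational meaning.  In this
    section $\mathcal N$ has a quantum input $X$.  It is given by an
    isometry from $X$ to the output $Y$ and the environment $E$.  The
    capacity $\Qss(\mathcal N)$ is the best rate of quantum
    communication over $\mathcal N$, with vanishing error, when the
    sender may freely use side channels that treat receiver and
    environment symmetrically.  Such side channels have no quantum
    capacity of their own.

    \begin{theorem}[\cite{SSW08}]
        $\Qss(\mathcal N)$ is the supremum of $S(Y\top)-S(E\bot)$ over
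        the finite-dimensional pure input states on $XA\top\bot$ that
        are invariant under exchanging $\top$ and $\bot$.
    \end{theorem}

    Take $W_1$ and $W_2$ from Theorem~\ref{thm:gap}, and write $W_j =
    (\rho_{j,0},\rho_{j,1})$.  Let $|\rho^{1/2}\rangle_{CF}$ be the
    purification of a state $\rho$ on $C$ whose matrix of coefficients
    is $\rho^{1/2}$.  Define isometries on a qubit by
    \[
        L_j|x\rangle \coloneqq
            |\rho_{j,x}^{1/2}\rangle_{CF}\, |x\rangle_{X'}.
    \]
    The channel $\mathcal N$ chooses $j \in \{1,2\}$ uniformly, reveals
    $j$ to both receiver and environment, and applies $L_j$.  If $j =
    1$, the receiver gets $C$ and the environment gets $FX'$.  If $j =
    2$, the roles are reversed.  The isometry of $\mathcal N$ has
    algebraic entries, computable from $W_1$ and $W_2$.

    \begin{lemma}
        With suprema and infima taken over all contexts,
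        \[
            \tfrac12 \sup\Psi \leq \Qss(\mathcal N)
            \leq \tfrac12 (\sup\Psi - \inf\Psi).
        \]
    \end{lemma}

    \begin{IEEEproof}
        Write an admissible input as $\sum_x |x\rangle_X
        |\varphi_x\rangle_{A\top\bot}$, with the $\varphi_x$
        unnormalized.  Let $V = (\sigma_0,\sigma_1)$ be their marginals
        on $\top$, and let $V' = (\sigma_0',\sigma_1')$ be their
        marginals on $A\bot$.  Then $\sigma_x$ and $\sigma_x'$ have the
        same nonzero eigenvalues.

        In branch $j$ the global state is pure.  Its marginal on $C\top$
        is $\sum_x \rho_{j,x} \otimes \sigma_x$, and its marginal on
        $CA\bot$ is $\sum_x \rho_{j,x} \otimes \sigma_x'$.  Hence
        \begin{align*}
            S(C\top)-S(FX'\top) &= S(C\top)-S(CA\bot) \\
            &= H(W_j;V')-H(W_j;V).
        \end{align*}
        The exchange symmetry gives $S(E\bot) = S(E\top)$, and the
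        entropy of the flag $j$ cancels.  The two branches enter with
        opposite signs, so
        \[ S(Y\top)-S(E\bot) = \tfrac12 (\Psi(V)-\Psi(V')). \]
        This proves the upper bound.

        For the lower bound, take any context $V$.  Let $\sigma_x$ have
        eigenvalues $\lambda_{x,i}$ and orthonormal eigenvectors
        $e_{x,i}$.  Choose
        \[
            |\varphi_x\rangle \coloneqq |x\rangle_A \sum_i
            \sqrt{\lambda_{x,i}}\,
            |e_{x,i}\rangle_\top |e_{x,i}\rangle_\bot .
        \]
        This input is admissible and has marginals $V$.  The matrices
        $\sigma_0'$ and $\sigma_1'$ have orthogonal supports, so
        $\Psi(V') = 0$.
    \end{IEEEproof}

    By Theorem~\ref{thm:gap}, $\Qss(\mathcal N) \geq 0.49c$ if $T$ halts
    and $\Qss(\mathcal N) \leq 0.26c$ if it does not.  An estimate to
    within $c/10$ would tell the two cases apart.  This proves
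    Theorem~\ref{thm:more}(c).

\section{Conclusions}

    The bundles of \cite{WaG24} have two features: there are finitely
    many of them, and their representatives can be written down.  For
    binary inputs and quantum outputs, with distance measured against
    all side information, the first feature survives and the second does
    not.  The space of channels is totally bounded, with an elementary
    bound on its covering numbers.  Yet no algorithm can list an
    $\ep$-net for each $\ep$, since the list would bound $d(\ep)$.

    Two questions remain open.  First, we have no matching lower bound
    on the number of bundles, and the double exponential may be far from
    the truth.  Second, our lower bound on $d(\ep)$ combines the unknown
    channel with probes that we design.  A kernel applied to $\ell$
    copies of one channel sees only the contexts that this channel
    generates itself.  We do not know whether the worst-case entropies
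    of the channels $W_G^{(i)}$, over all $W$ of a given capacity, can
    be computed from $G$.

\end{document}
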